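# A short proof of the nonlinear programming characterization of stationary limiting average equilibria

Claude

*Autonomous unpublished manuscript*

Filar, Schultz, Thuijsman and Vrieze identified the stationary limiting average equilibria of a stochastic game with finitely many players, states and actions as the zero-valued global minima of a nonlinear program. Their theorem is proved here from first principles, with no restriction on the ergodic structure. The theory of average reward Markov decision processes, on which the original proof rests, is replaced by one induction whose step takes the minimum of two affine sequences of vectors.

*Key words:* Stochastic game theory, Markov decision processes, stationary equilibria.

## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [6] carried the programming approach of Mangasarian and Stone [13] from bimatrix games over to finite stochastic games. Their main result, Theorem 3.2 of [6], states that a joint stationary strategy is a limiting average equilibrium exactly when it is part of a global minimum, with value zero, of an explicit nonlinear program.

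The difficulty lies in showing that an equilibrium payoff satisfies a certain system of linear inequalities, (1.5) below. In [6] this is quoted from the theory of multichain Markov decision processes [3, 10].

The usual derivation, going back to Blackwell [3], solves the discounted problems, selects a policy that remains optimal as the discount factor tends to one, and expands its payoff to two terms. This gives some of the inequalities, and a correction yields the rest (cf. [5]). A compact recent account, starting from a Blackwell optimal policy, is Lemma 3 of Neyman [14]. Other routes use multichain policy iteration [3, 11] or a pair of dual linear programs [5, 10], and both must treat recurrent and transient states separately. The inequalities also follow from Kohlberg's more general theorem on invariant half-lines [12].

In this paper we construct a solution of the inequalities directly. We divide the actions of one state into two groups, solve the two smaller systems, make the solutions agree in that state, and take their minimum. The proof uses no discounting, duality, fixed point theorem, policy improvement or classification of states. Its only outside ingredient is the rank–nullity theorem. The results of [6] on best stationary strategies in two-person, zero sum games follow from the same construction.

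Several of the ideas are borrowed. Induction by splitting the actions of a state was used by Gimbert and Zielonka [9], Gimbert [7], and Gimbert and Kelmendi [8], who analyze infinite plays to obtain pure stationary optimal strategies for general payoff functions. Half-lines come from [12], and their use for inequalities appears in [1] and [4, Section 7]. Combining solutions by adding constants and taking extrema is the basic operation of tropical convexity (see, e.g., [2]). What we have not seen elsewhere is the use of that operation to carry out the splitting induction. The statements proved below are all known, and our contribution is the proof of Lemma 2.3.

## 1. Preliminaries and notation

We mostly keep the notation of [6]. A *stochastic game* $\Gamma$ has a finite set $S$ of states, a finite set $K$ of players, and a finite nonempty set $A_s^k$ of actions for player $k$ in state $s$. A *stationary strategy* $f^k$ assigns to each $s$ a probability distribution $f_s^k$ on $A_s^k$. It is *pure* if each of these is a point mass.

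A joint stationary strategy $f=(f^k)_{k\in K}$ determines vectors $r^k(f)\in\mathbb R^S$ of expected one-stage rewards and a stochastic matrix $P(f)$ with entries $q(s'\mid s,f)$. We write $f^{\langle k,g\rangle}$ for $f$ with $f^k$ replaced by the stationary strategy $g$, and $f^{\langle k,s,a\rangle}$ for $f$ with $f_s^k$ replaced by the action $a$. Inequalities and minima of vectors are taken coordinatewise, and $\mathbf 1$ is the vector of ones.

The *limiting average payoff* of player $k$, indexed by the initial state, is

$$\phi^k(f)=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}P(f)^n\,r^k(f). \tag{1.1}$$

We call $\hat f$ a *limiting average equilibrium with payoffs* $\hat v$ if

$$\hat v^k=\phi^k(\hat f)\ge\phi^k(\hat f^{\langle k,g\rangle})\quad\text{for all }k\in K\text{ and all stationary }g. \tag{1.2}$$

We need two standard facts about a single stochastic matrix $P$, and include their proofs. Put $M_N=\frac1N\sum_{n<N}P^n$. Then $M_N$ fixes every vector in the kernel of $I-P$, while

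$$M_N(I-P)w=(w-P^Nw)/N\to0\quad\forall w\in\mathbb R^S.$$

So the kernel and the range of $I-P$ meet only in $0$, and by counting dimensions their sum is $\mathbb R^S$. Every $r$ can therefore be written as $v+(I-P)w$ with $Pv=v$, and any such representation gives $M_Nr\to v$. Thus the limit in (1.1) exists, and

$$v=\lim M_Nr\iff v=Pv\ \text{ and }\ v+w=r+Pw\ \text{ for some }w. \tag{1.3}$$

The second fact is

$$v\ge Pv\ \text{ and }\ v+t\ge r+Pt\implies v\ge\lim M_Nr. \tag{1.4}$$

Indeed, the first inequality gives $M_Nv\le v$, and the second then gives $M_Nr\le v+M_N(I-P)t\to v$.

When the players other than $k$ follow $f$, player $k$ faces a one-player game, or *Markov decision process* (MDP). It has action sets $A_s=A_s^k$, rewards $r(s,a)=r_s^k(f^{\langle k,s,a\rangle})$, transition rows $q(s,a)=q(\,\cdot\mid s,f^{\langle k,s,a\rangle})$, and payoffs $\phi(g)=\phi^k(f^{\langle k,g\rangle})$. With an MDP we associate the following system in $v,t\in\mathbb R^S$:

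$$v_s\ge q(s,a)v,\qquad v_s+t_s\ge r(s,a)+q(s,a)t\qquad\forall s\in S,\ a\in A_s. \tag{1.5}$$

Averaging over $a$ with weights $g_s(a)$ and applying (1.4), we see that every solution satisfies

$$v\ge\phi(g)\quad\text{for all stationary }g. \tag{1.6}$$

## 2. Limiting average games

The following is Theorem 3.2 of [6].

**Theorem 2.1.** *Let $\Gamma$ be a stochastic game with finitely many players, states and actions. A joint stationary strategy $\hat f$ is a limiting average equilibrium with payoffs $\hat v\in\mathbb R^{K\times S}$ if and only if, for some $\hat t$ and $\hat w$, the point $(\hat v,\hat f,\hat t,\hat w)$ is a global minimum of NLP 2.2 with objective value zero.*

**NLP 2.2.** Variables $v,t,w\in\mathbb R^{K\times S}$ and $f=(f_s^k(a))$;

$$\text{minimize}\quad\sum_{k\in K}\sum_{s\in S}\Big[v_s^k-\sum_{s'\in S}q(s'\mid s,f)\,v_{s'}^k\Big]$$

subject to, for all $k\in K$, $s\in S$ and $a\in A_s^k$,

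(i) $v_s^k\ge\sum_{s'}q(s'\mid s,f^{\langle k,s,a\rangle})\,v_{s'}^k$,

(ii) $v_s^k+t_s^k\ge r_s^k(f^{\langle k,s,a\rangle})+\sum_{s'}q(s'\mid s,f^{\langle k,s,a\rangle})\,t_{s'}^k$,

(iii) $v_s^k+w_s^k=r_s^k(f)+\sum_{s'}q(s'\mid s,f)\,w_{s'}^k$,

(iv) $\sum_{b\in A_s^k}f_s^k(b)=1$,

(v) $f_s^k(a)\ge0$.

Constraints (i) and (ii) are the systems (1.5) of the individual players. The theorem comes down to the fact that the bound (1.6) can be attained.

**Lemma 2.3.** *For every MDP with finitely many states and actions there are a solution $(v,t)$ of* (1.5) *and a pure stationary strategy $g$ such that $v\le\phi(g)$.*

**Proof.** Identify $(v,t)$ with the *half-line* $x(n)=t+nv$, $n=0,1,2,\dots$, and call $v$ its *slope*. An affine function of $n$ is non-negative for all $n\ge0$ exactly when both its coefficients are non-negative. Hence (1.5) is equivalent to

$$x_s(n+1)\ge r(s,a)+q(s,a)\,x(n)\qquad\forall s\in S,\ a\in A_s,\ n\ge0. \tag{2.1}$$

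We use induction on $\sum_s|A_s|$. If every state has one action, there is only one strategy $g$, and (1.3) gives a solution of (1.5) with $v=\phi(g)$.

Otherwise, divide the actions of some state $\sigma$ into two nonempty groups. Allowing only one group at $\sigma$, and leaving the other states unchanged, gives two smaller MDPs. Let $x$ and $y$ be the half-lines that the induction hypothesis provides for them, named so that the affine function

$$d(n)=x_\sigma(n)-y_\sigma(n)$$

is nondecreasing. The slope of $x$ is at most $\phi(g)$ for some pure stationary strategy $g$ of its MDP, and $g$ has the same payoff in the original MDP.

Replace $y(n)$ by $y(n)+d(n)\mathbf 1$. This adds $d(n+1)$ to the left side of (2.1) and $d(n)$ to the right side, so $y$ still satisfies the inequalities of its own MDP. Now $x_\sigma(n)=y_\sigma(n)$ for all $n$. Put

$$z(n)=\min\{x(n),y(n)\}.$$

Given $s$, $a\in A_s$ and $n$, some $h\in\{x,y\}$ both satisfies (2.1) for $(s,a)$ and attains the minimum $z_s(n+1)$. Indeed, if $s\ne\sigma$, both satisfy the inequality and at least one attains the minimum. If $s=\sigma$, both attain the minimum and at least one satisfies the inequality. Therefore

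$$z_s(n+1)=h_s(n+1)\ge r(s,a)+q(s,a)\,h(n)\ge r(s,a)+q(s,a)\,z(n).$$

Each coordinate of $z$ is the minimum of two affine functions, so $z$ is affine from some integer $m\ge0$ onward. Thus $n\mapsto z(m+n)$ is a half-line satisfying (2.1) in the original MDP. Since $z\le x$, its slope is at most that of $x$, and hence at most $\phi(g)$. □

**Proof of Theorem 2.1.** Averaging (i) with weights $f_s^k(a)$ shows that every term of the objective is non-negative at a feasible point. So the global minima with value zero are the feasible points with $v^k=P(f)v^k$ for all $k$. By (1.3), this equation and (iii) hold for some $w^k$ exactly when $v^k=\phi^k(f)$.

Both sides of the asserted equivalence therefore require $\hat v^k=\phi^k(\hat f)$ for all $k$, and we assume this. Constraints (iv) and (v) hold because $\hat f$ is a joint stationary strategy. It remains to show, in the MDP that player $k$ faces under $\hat f$, that $(\hat v^k,\hat t^k)$ solves (1.5) for some $\hat t^k$ if and only if $\hat v^k\ge\phi(g)$ for all stationary $g$.

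The "only if" part is (1.6). For the "if" part, take $v$, $t$ and $g$ from Lemma 2.3. Then

$$v\le\phi(g)\le\hat v^k=\phi(\hat f^k)\le v,$$

where the last inequality is (1.6). Hence $v=\hat v^k$, and we may take $\hat t^k=t$. □

The following example illustrates the induction step.

**Example 2.4.** Let $S=\{1,2\}$, with state 2 absorbing and paying 0. In state $\sigma=1$ a single player may stay, with reward 1, or move to state 2, with reward 3. For staying alone we can take $x(n)=(n,0)$, and for moving alone $y(n)=(3,0)$. Neither satisfies (2.1) for both actions. Adding $d(n)=n-3$ turns $y(n)$ into $(n,n-3)$, so

$$z(n)=\big(n,\min\{0,n-3\}\big).$$

With $m=3$ we obtain the solution $v=(1,0)$, $t=(3,0)$ of (1.5), and $v$ is the payoff of staying.

**Remark.** Unfolding the induction visits every pure stationary strategy, so it does not provide an efficient algorithm.

## 3. Limiting average two-person, zero sum games

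Now let $K=\{1,2\}$ and $r^1=-r^2$, so that $\phi^1+\phi^2=0$. For a joint stationary strategy $f$ put

$$b_s^k(f)=\sup_g\phi_s^k(f^{\langle k,g\rangle}),\qquad\delta(f)=\sum_{s\in S}\big[b_s^1(f)+b_s^2(f)\big],$$

where $g$ runs over the stationary strategies of player $k$. Then $\delta$ is the distance from optimality introduced in [6]. For $\varepsilon\ge0$, call $f$ *$\varepsilon$-optimal* if $b^k(f)\le\phi^k(f)+\varepsilon\mathbf 1$ for $k=1,2$. The next statement comprises Theorem 4.1 and Corollary 4.3 of [6].

**Theorem 3.1.** *Let $\hat f$ be a joint stationary strategy in a finite two-person, zero sum stochastic game. Over the feasible points of NLP 3.2 with $f=\hat f$, the objective has minimum $\delta(\hat f)$. Consequently:*

(a) *If one of these points has objective value at most $\varepsilon$, then $\hat f$ is $\varepsilon$-optimal.*

(b) *If $\hat f$ is $\varepsilon$-optimal, then one of these points has objective value at most $2|S|\varepsilon$.*

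(c) *If one of these points is a global minimum of NLP 3.2, then its objective value is $\delta(\hat f)$, and $\delta(\hat f)\le\delta(f)$ for every joint stationary strategy $f$.*

**NLP 3.2.** Variables $v,t\in\mathbb R^{K\times S}$ and $f=(f_s^k(a))$;

$$\text{minimize}\quad\sum_{s\in S}\big[v_s^1+v_s^2\big]$$

subject to constraints (i), (ii), (iv) and (v) of NLP 2.2.

**Proof of Theorem 3.1.** With $f=\hat f$ fixed, the constraints separate into the systems (1.5) of the two players. By (1.6) every solution has $v^k\ge b^k(\hat f)$, and by Lemma 2.3 some solution has $v^k\le b^k(\hat f)$. Hence the minimum is $\delta(\hat f)$. As this holds for every $\hat f$, (c) follows.

Since $\phi^1+\phi^2=0$, we also have

$$\delta(\hat f)=\sum_{k=1}^2\sum_{s\in S}\big[b_s^k(\hat f)-\phi_s^k(\hat f)\big].$$

These $2|S|$ terms are non-negative, and $\hat f$ is $\varepsilon$-optimal exactly when none exceeds $\varepsilon$. This gives (a) and (b). □
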